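# The QAP-Polytope and the Approximation Power of Its Linear Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jünger and Kaibel (1997) described the affine hull and the trivial facets of the quadratic assignment polytope and showed that it decomposes into copies of the next smaller one. Iterating this decomposition over the trivial constraints gives the Sherali–Adams relaxations. We prove that, for maximization with nonnegative weights, no linear relaxation is much stronger. If a relaxation with $r$ inequalities, possibly with additional variables, bounds an instance of order $n$ and all its relabelings by $C$, then the Sherali–Adams relaxation of depth $O(\log (rn))$ bounds it by $O(C\log^6 n)$. This remains true if one may also branch into $r$ partial assignments, provided that their relaxations do not depend on the weights. Consequently, for $n^4\le r\le 2^n$, the best worst-case ratio of a relaxation of size $r$ is $n/\log r$, up to a factor polylogarithmic in $n$. For nonnegative Koopmans–Beckmann instances, size $\exp(n^{o(1)})$ leaves a ratio of $n^{1/2-o(1)}$, while the trivial constraints already guarantee $O(\sqrt n)$.

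**Keywords:** Quadratic Assignment Problem, Polyhedral Combinatorics, Extended Formulations, Integrality Gaps

**MSC Classification:** 90C05, 90C27, 90C57

## 1 Introduction

The polyhedral study of the quadratic assignment problem (QAP) was motivated by the hope that cutting planes would do for it what they had done for the traveling salesman problem. Jünger and Kaibel (1997) prepared the ground with short proofs for the affine hull and the trivial facets of the associated polytope. These constraints form the relaxation of Adams and Johnson (1994). They also gave an "inductive construction" of the polytope and proposed it as a branching rule. Larger classes of facets followed (Jünger and Kaibel, 2001; Aurora and Tiwary, 2020). We ask how much can be gained, in the worst case, from any system of inequalities of a given size.

Exact descriptions are exponentially large, as follows from Fiorini *et al.* (2015), and so are relaxations that imply one of the known large facet classes (Aurora and Tiwary, 2020). This does not exclude small relaxations with good bounds. To measure the quality of a bound we use the usual setting for approximating the QAP, which is maximization with nonnegative weights. For instances in the form of Koopmans and Beckmann (1957), the Adams–Johnson relaxation has ratio $O(\sqrt n)$ (Makarychev *et al.*, 2014), and this is almost tight for that relaxation (Nagarajan and Sviridenko, 2009).

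Lower bounds for arbitrary approximate relaxations were developed for the clique problem by Braun *et al.* (2015) and Braverman and Moitra (2013). For constraint satisfaction problems, Chan *et al.* (2016) showed that relaxations of polynomial size are no stronger than a constant number of rounds of the hierarchy of Sherali and Adams (1990). Kothari *et al.* (2017) extended this to weakly exponential size. Both comparisons enlarge the instance at least polynomially, so they lose the exponent of a ratio that is itself a power of $n$. Kothari and Lin (2026) obtained exponential bounds for constraint satisfaction, even for semidefinite programs, from lower bounds for the stronger sum-of-squares hierarchy. These comparisons concern product domains. For the traveling salesman problem, Lee *et al.* (2014) gave a comparison restricted to symmetric formulations.

Here we prove a comparison theorem on permutations that assumes no symmetry and keeps the instance unchanged. For nonnegative weights, a bound that a relaxation of size $r$ proves for all relabelings of an instance is also proved, up to a factor $O(\log^6 n)$, by $O(\log(rn))$ rounds of the inductive construction. For the general problem of Lawler (1963), this determines the whole trade-off between size and ratio up to polylogarithmic factors. In particular, for fixed $0<\gamma<1$, the smallest relaxation with ratio $n^{1-\gamma}$ has size $\exp(n^{\gamma+o(1)})$.

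Section 2 defines the relaxations to be compared. Section 3 proves the comparison theorem. Section 4 computes the gaps of the inductive construction and transfers them to arbitrary relaxations.

## 2 Relaxations of $\mathcal{QAP}_n$

### 2.1 Cliques, Faces, and Weights

We use the graph formulation of Jünger and Kaibel (1997). Let $\mathcal N=\{1,\dots,n\}$. The graph $\mathcal G_n$ has the node set $\mathcal N\times\mathcal N$, whose rows and columns we call *lines*. Two nodes are adjacent if they share no line. We identify a permutation $\pi$ with the $n$-clique $\{(i,\pi(i))\mid i\in\mathcal N\}$. For a clique $P$, let $1_P(\pi)$ be $1$ if $P\subseteq\pi$ and $0$ otherwise. Then

$$\mathcal{QAP}_n=\operatorname{conv}\left\{(1_P(\pi))_{1\le|P|\le2}\;\middle|\;\pi\text{ is a permutation of }\mathcal N\right\}.$$

The permutations containing $P$ span a face $\mathcal F_P$.

A *weight vector* is a nonnegative vector $w=(w_P)_{1\le|P|\le2}$. We put $w(\pi)=\sum_Pw_P1_P(\pi)$ and $\operatorname{opt}(w)=\max_\pi w(\pi)$. It is of *Koopmans–Beckmann type* if the node weights vanish and the edge $\{(i,j),(k,l)\}$ has weight $a_{ik}b_{jl}$, for two symmetric nonnegative matrices. Renaming the columns by a permutation $\sigma$ gives the *relabeling* $w^\sigma$, with $w^\sigma(\pi)=w(\sigma^{-1}\pi)$. Relabeling preserves the optimum and the Koopmans–Beckmann type.

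Throughout, $n$ exceeds a suitable absolute constant, $\log$ is the binary logarithm, and $(n)_k=n(n-1)\cdots(n-k+1)$. Expectations are uniform unless a distribution is specified.

### 2.2 The Relaxations Obtained from the Inductive Construction

For $2\le t\le n$, introduce a variable $y_P$ for each clique with at most $t$ nodes, and put $y_P=0$ if $P$ is not a clique. Let $\mathcal B_n^t$ be defined by

$$y_\emptyset=1,\qquad y\ge0,\tag{1}$$

$$y_P=\sum_{v\in S}y_{P\cup v}\qquad(|P|<t,\ S\text{ a line disjoint from }P).\tag{2}$$

For $t=2$ these are the equations of the affine hull and the trivial inequalities of $\mathcal{QAP}_n$.

The inductive construction decomposes $\mathcal{QAP}_n$, for each line $S$, into the faces $\mathcal F_v\cong\mathcal{QAP}_{n-1}$ with $v\in S$. The equations (2) impose this decomposition recursively. Indeed, if $t\ge3$ and $y_v>0$, the numbers $y_{P\cup v}/y_v$ form a point of $\mathcal B_{n-1}^{t-1}$. The result is the Sherali–Adams hierarchy of the assignment constraints.

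We write

$$\operatorname{bd}_t(w)=\max\Big\{\sum_Pw_Py_P\;\Big|\;y\in\mathcal B_n^t\Big\}.$$

This bound is nonincreasing in $t$ and equals $\operatorname{opt}(w)$ for $t=n$. For $t>n$ we put $\operatorname{bd}_t(w)=\operatorname{opt}(w)$. Only the inequalities with $|P|=t$ are needed in (1), and there are at most $n^{2t}$ of them.

**Proposition 1.** *For $2\le t\le n$ and every weight vector, $\operatorname{bd}_t(w)\le\frac{n}{t-1}\operatorname{opt}(w)$.*

*Proof.* Let $y\in\mathcal B_n^t$ and let $T$ be a set of $t-1$ rows. Choose a clique $P$ occupying exactly these rows with probability $y_P$. By (2), the numbers $y_{P\cup v}/y_P$ form a doubly stochastic matrix on the remaining lines. By Birkhoff's theorem we can complete $P$ to a random permutation with these conditional node probabilities.

This permutation contains each node, and each edge meeting a row of $T$, with the probability given by $y$. For a random $T$, an edge meets a row of $T$ with probability at least $(t-1)/n$. The claim follows since $w\ge0$. □

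### 2.3 Arbitrary Relaxations and Branching

A *relaxation of size $r$* of a face is a system of linear equations and at most $r$ linear inequalities whose solution set projects onto a superset of the face. Any number of additional variables is allowed. A *scheme of size $r$* fixes a relaxation of size $r$ of $\mathcal F_P$ for every clique $P$, including the empty one.

The scheme *certifies* the bound $C$ for $w$ if there are at most $r$ cliques, called *leaves*, such that

(i) every permutation contains exactly one leaf, and

(ii) for every leaf $P$, the objective $w$ is at most $C$ on the relaxation of $\mathcal F_P$.

The leaves may depend on $w$, but the relaxations may not. This covers a branch-and-cut algorithm that branches on lines in any adaptive order and, at each face, takes its cuts from a fixed relaxation of size $r$. A single relaxation of $\mathcal{QAP}_n$ is the case in which $\emptyset$ is the only leaf.

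## 3 A Comparison Theorem

### 3.1 The Statement and the Plan of Its Proof

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $w$ be a (nonnegative) weight vector, and suppose that a scheme of size $r\ge1$ certifies the bound $C$ for every relabeling $w^\sigma$. Then*

$$\operatorname{bd}_d(w)\le K\,C\log^6n\qquad\text{for }d=\lceil120\log(rn)\rceil .$$

Let $\mathcal C_t$ be the cone of nonnegative combinations of the functions $1_P$ with $|P|\le t$. Following Yannakakis (1991), we write $C-w(\sigma^{-1}\pi)$, up to a small remainder, as a sum of nonnegative products $f(\sigma)g(\pi)$. We turn each product into a member of $\mathcal C_t$ plus a small error. Finally, we evaluate the resulting identity at a point of $\mathcal B_n^d$.

This plan is that of Chan *et al.* (2016) and Kothari *et al.* (2017); see also Göös *et al.* (2016). Smoothing by noise is also used by Kothari and Lin (2026). The main new step is Proposition 5, an exact nonnegative expansion of a smoothed product into indicator functions of faces. Its induction with a $p$-norm is modeled on proofs of hypercontractive inequalities (Bonami, 1970).

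We fix

$$\varepsilon=\frac1{\ln n},\qquad p=1+\varepsilon,\qquad\ell=\lceil\ln n\rceil,\qquad\delta=\frac{\varepsilon}{3072\,e^8\,\ell}.$$

### 3.2 From Permutations to Independent Labels

To a vector $X\in\mathcal N^{\mathcal N}$ of *labels* we associate a random permutation $\Pi(X)$. If the label $X_i$ occurs only once in $X$, then $i$ is mapped to $X_i$. The other indices are mapped to the unused values by a uniformly random bijection.

A *$\delta$-pair* is a pair of random labels that, with probability $\delta$, both equal one uniform label, and that otherwise are independent and uniform. Given a permutation $z$, we draw $X$ and $Y$ such that the pairs $(X_i,Y_{z(i)})$ are independent $\delta$-pairs. We then put $\pi=\Pi(X)$ and $\sigma=\Pi(Y)$, using independent random bijections. Let $\mu_z$ be the distribution of $(\sigma,\pi)$.

**Lemma 3.**

*(i) Under $\mu_z$, the permutation $\sigma^{-1}\pi$ is distributed as $z\xi$, where the distribution of $\xi$ does not depend on $z$. Any two given elements are both fixed by $\xi$ with probability at least $\delta^2/100$.*

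*(ii) If $z$ is uniformly random, then $\sigma$ and $\pi$ are independent and uniform.*

*Proof.* Put $Y'_i=Y_{z(i)}$. The pair $(\sigma z,\pi)$ is distributed as $(\Pi(Y'),\Pi(X))$, whatever $z$ is. Let $\xi=(\sigma z)^{-1}\pi$. It fixes $i$ and $k$ if $X_i=Y'_i\ne X_k=Y'_k$ and no other pair contains either of these two labels. This event has probability at least $\delta^2(1-1/n)(1-4/n)^{n-2}\ge\delta^2/100$.

For (ii), $\pi$ is uniform by the symmetry among the labels, and $\sigma=(\sigma z)z^{-1}$ with $z$ independent of $(\sigma z,\pi)$. □

### 3.3 An Expansion into Faces

We need the convex function

$$H(\alpha)=\int_0^{|\alpha|}\min(s,1)\,ds ,$$

which equals $\alpha^2/2$ for $|\alpha|\le1$ and $|\alpha|-1/2$ otherwise.

**Lemma 4.** *For $\alpha,\beta\in[-1,n]$ the following hold.*

*(i) $(1+\alpha)^p\ge1+p\alpha+\frac\varepsilon2H(\alpha)$.*

*(ii) $\alpha\beta\le H(\alpha)+H(\beta)+2\max(\alpha,0)H(\beta)$.*

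*(iii) There are functions $\varphi_\tau,\psi_\tau:[-1,n]\to\{0,1,2\}$, indexed by a measure space of total mass at most $2n^2$, such that*

$$\alpha\beta+H(\alpha)+H(\beta)=\int\varphi_\tau(\alpha)\psi_\tau(\beta)\,d\tau .$$

*Proof.* Both sides of (i) have the same value and derivative at $0$. The second derivative $p\varepsilon(1+\alpha)^{\varepsilon-1}$ of the left side is positive, and it is at least $\varepsilon/2$ on $(-1,1)$. The second derivative of $H$ is $1$ on $(-1,1)$ and $0$ beyond. This proves (i).

For $|\beta|\le1$ we have $\alpha\beta-\beta^2/2\le H(\alpha)$, and for $\beta>1$ we have $\beta\le2H(\beta)$. This proves (ii).

For (iii), let $s,s'\in(0,n]$. Put $\theta=\operatorname{sgn}\alpha$ if $|\alpha|>s$ and $\theta=0$ otherwise, and define $\theta'$ from $\beta$ and $s'$ in the same way. The left side of (iii) is the integral over $(s,s')$ of

$$\begin{cases}\theta\theta'+|\theta|&\text{if }s'\le s\text{ and }s'\le1,\\ \theta\theta'+|\theta'|&\text{if }s<s'\text{ and }s\le1,\\ \theta\theta'&\text{if }s,s'>1.\end{cases}$$

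The first expression equals $1_{\theta=1}(1+\theta')+1_{\theta=-1}(1-\theta')$, which is a sum of two products of the required kind. The second is symmetric to it. In the third case $\theta,\theta'\ge0$, because $\alpha,\beta\ge-1$. □

Let $I,J\subseteq\mathcal N$ have equal cardinality, and let $z:I\to J$ be a bijection. For functions $f$ of $(Y_j)_{j\in J}$ and $g$ of $(X_i)_{i\in I}$, let $\langle f,g\rangle_z$ be the expectation of $f(Y)g(X)$ when the pairs $(X_i,Y_{z(i)})$ are independent $\delta$-pairs.

We say that a function of $z$ has *cost at most $\kappa$* if it can be written as

$$\sum_Pc_P1_P(z)\qquad\text{with}\qquad c_P\ge0,\qquad\sum_Pc_P\,(6/n)^{|P|}\le\kappa,$$

where $P$ ranges over the cliques in $I\times J$. Costs add under nonnegative combinations. Multiplying a function on the bijections $I\setminus i\to J\setminus j$ by $1_{(i,j)}$ multiplies its cost by $6/n$.

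We measure $f$ and $g$ by a norm that penalizes frequently repeated labels. For $Y\in\mathcal N^A$, let $N_c$ be the number of occurrences of the label $c$, and define

$$\Omega_A(Y)=\prod_{c\in\mathcal N}\ \prod_{s=1}^{N_c}\max(1,s/\ell),\qquad\|f\|_A=\big(\mathbb E\,f^p\,\Omega_A\big)^{1/p}.$$

**Proposition 5.** *Let $A\subseteq J$ and $B\subseteq I$. Let $f\ge0$ be a function of $(Y_j)_{j\in A}$ and let $g\ge0$ be a function of $(X_i)_{i\in B}$. Then $z\mapsto\langle f,g\rangle_z$ has cost at most*

$$(1+1/n)^{|A|+|B|}\,\|f\|_A\,\|g\|_B .$$

*Proof.* We use induction on $k=|A|+|B|$, for all $I$ and $J$ simultaneously. For $k=0$ both functions are constant and the claim is clear. Let $k>0$. We may assume $\|f\|_A=\|g\|_B=1$.

**An identity.** For $j\in J$, let $F_j$ be the average of $f$ over $Y_j$, and write

$$f|_{Y_j=c}=F_j\cdot(1+\alpha_j(c)),$$

with $\alpha_j(c)=0$ wherever $F_j=0$. Both $F_j$ and $\alpha_j(c)$ are functions of the labels indexed by $A\setminus j$. We have $-1\le\alpha_j(c)\le n$ and $\mathbb E_c\,\alpha_j(c)=0$. Hence $\mathbb E_cH(\alpha_j(c))\le\mathbb E_c|\alpha_j(c)|\le2$, and

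$$f_j=F_j\cdot\big(1-2\delta\,\mathbb E_cH(\alpha_j(c))\big)$$

satisfies $0\le f_j\le F_j$. For $i\in I$, define $G_i$, $\beta_i(c)$, and $g_i$ from $g$ in the same way.

Suppose that $z(i)=j$, and let $\mathbb E'$ be the expectation over the other $\delta$-pairs. Then

$$\begin{aligned}\langle f,g\rangle_z&=\mathbb E'\big[F_jG_i\,(1+\delta\,\mathbb E_c\,\alpha_j(c)\beta_i(c))\big],\\ \langle f_j,g\rangle_z&=\mathbb E'\big[F_jG_i\,(1-2\delta\,\mathbb E_cH(\alpha_j(c)))\big],\end{aligned}$$

and likewise for $\langle f,g_i\rangle_z$. By Lemma 4(iii),

$$\langle f,g\rangle_z=\tfrac12\langle f_j,g\rangle_z+\tfrac12\langle f,g_i\rangle_z+\delta R_{ij}(z),$$

where

$$R_{ij}(z)=\mathbb E_c\int\big\langle F_j\,\varphi_\tau(\alpha_j(c)),\ G_i\,\psi_\tau(\beta_i(c))\big\rangle_{z\setminus(i,j)}\,d\tau .$$

Only finitely many different functions occur here, so this is a finite nonnegative combination.

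Now sum over the nodes $(i,j)$ of $z$. Each $i\in I$ and each $j\in J$ occurs once. Moreover, $f_j=f$ for $j\notin A$, $g_i=g$ for $i\notin B$, and $R_{ij}=0$ if both $j\notin A$ and $i\notin B$. After cancellation we obtain, for every $z$,

$$\frac k2\langle f,g\rangle_z=\frac12\sum_{j\in A}\langle f_j,g\rangle_z+\frac12\sum_{i\in B}\langle f,g_i\rangle_z+\delta\sum_{(i,j)}1_{(i,j)}(z)R_{ij}(z).\tag{3}$$

The last sum ranges over the at most $kn$ nodes of $I\times J$ with $i\in B$ or $j\in A$.

The induction hypothesis applies to every bracket on the right. We suppress its factor $(1+1/n)^{k-1}$ in the estimates below. The norms of $F_j$, $f_j$, and $F_j\varphi_\tau$ refer to $A\setminus j$, and similarly for $g$.

**The first two sums.** Let $\nu_j$ be the probability distribution proportional to $F_j^p\,\Omega_{A\setminus j}$, and put

$$a_j=\mathbb E_c\,\mathbb E_{\nu_j}H(\alpha_j(c))\le2,\qquad\bar\alpha_j(c)=\mathbb E_{\nu_j}\alpha_j(c).$$

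Define $b_i$ and $\bar\beta_i(c)$ analogously, and let $s=\sum_ja_j+\sum_ib_i$. Since $\Omega_A\ge\Omega_{A\setminus j}$, Lemma 4(i) gives

$$1=\|f\|_A^p\ge\|F_j\|^p\,(1+\varepsilon a_j/2).$$

As $p\le2$ and $\varepsilon a_j/2\le1$, it follows that $\|f_j\|\le\|F_j\|\le1-\varepsilon a_j/16$. The same argument applies to $g$. Thus the first two sums in (3) have total cost at most

$$\frac k2-\frac{\varepsilon s}{32}.\tag{4}$$

**The third sum.** For $u\ge0$ we have $u^{1/p}\le(u+n^{-4})^{1/p}\le e^4(u+n^{-4})$. Hence every function $\varphi$ with values in $[0,2]$ satisfies

$$\|F_j\varphi\|=\|F_j\|\,(\mathbb E_{\nu_j}\varphi^p)^{1/p}\le2e^4\,\|F_j\|\,(\mathbb E_{\nu_j}\varphi+n^{-4}).$$

Apply this to both entries of the brackets in $R_{ij}$, and use Lemma 4(iii) again. This shows that $R_{ij}$ has cost at most

$$4e^8\,\|F_j\|\,\|G_i\|\,\Big(\mathbb E_c\,\bar\alpha_j(c)\bar\beta_i(c)+a_j+b_i+10n^{-2}\Big).\tag{5}$$

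By Lemma 4(ii) and the convexity of $H$,

$$\mathbb E_c\,\bar\alpha_j(c)\bar\beta_i(c)\le a_j+b_i+2\,\mathbb E_c\big[\max(\bar\alpha_j(c),0)\,H(\bar\beta_i(c))\big].\tag{6}$$

The weight $\Omega_A$ controls the last term. Fix a label $c$. If $j\in A$ and $Y_j=c$, then $\Omega_{A\setminus j}=\Omega_A/\max(1,N_c/\ell)$. Therefore

$$\sum_{j\in A}\big\|f|_{Y_j=c}\big\|_{A\setminus j}^p=n\,\mathbb E\Big[f^p\,\Omega_A\,\frac{N_c}{\max(1,N_c/\ell)}\Big]\le n\ell .$$

Jensen's inequality gives $\|F_j\|(1+\bar\alpha_j(c))\le\|f|_{Y_j=c}\|_{A\setminus j}$, and $\bar\alpha_j(c)=0$ for $j\notin A$. By Hölder's inequality,

$$\sum_{j\in J}\|F_j\|\max(\bar\alpha_j(c),0)\le n^{1-1/p}(n\ell)^{1/p}\le n\ell.\tag{7}$$

We now sum (5) over $(i,j)$, using (6), (7), $\|F_j\|,\|G_i\|\le1$, and $\mathbb E_cH(\bar\beta_i(c))\le b_i$. The result is at most $4e^8(2ns+2n\ell s+10k/n)$. So the last term of (3) has cost at most

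$$\delta\cdot\frac6n\cdot4e^8\Big(4n\ell s+\frac{10k}n\Big)\le\frac{\varepsilon s}{32}+\frac k{2n}.\tag{8}$$

The bounds (4) and (8) add up to $\frac k2(1+1/n)$. Dividing (3) by $k/2$ completes the induction. □

**Corollary 6.** *Let $f$ and $g$ be functions on the permutations of $\mathcal N$ with values in $[0,1]$, and let $t\ge0$. Then $z\mapsto\mathbb E_{\mu_z}f(\sigma)g(\pi)$ is the sum of a member of $\mathcal C_t$ and a nonnegative function whose average is at most $n^22^{-t}$.*

*Proof.* The function equals $\langle\tilde f,\tilde g\rangle_z$, where $\tilde f(Y)=\mathbb Ef(\Pi(Y))$ and $\tilde g(X)=\mathbb Eg(\Pi(X))$ also have values in $[0,1]$.

For uniform $Y\in\mathcal N^{\mathcal N}$, the counts $N_c$ are distributed as independent Poisson variables of mean $1$, conditioned on having sum $n$. That event has probability at least $1/(e\sqrt n)$. Hence

$$\mathbb E\,\Omega_{\mathcal N}\le e\sqrt n\,\Big(1+\sum_{s>\ell}\frac1{\ell!\,\ell^{s-\ell}}\Big)^n\le e^2\sqrt n .$$

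By Proposition 5, the function has cost at most $e^6n\le n^2$. Finally, the average of $1_P$ is $1/(n)_{|P|}\le(e/n)^{|P|}\le2^{-|P|}(6/n)^{|P|}$. So the terms with $|P|>t$ have average at most $n^22^{-t}$. □

### 3.4 A Signed Density for a Point of $\mathcal B_n^{3t}$

Corollary 6 controls the error only on average. We therefore need to represent a point of the hierarchy by a function that is nonnegative against $\mathcal C_t$ and whose absolute value is much smaller than $2^t$. We use a combination of Charlier polynomials whose degree $m$ is much smaller than $t$.

**Lemma 7.** *Let $2\le m\le t\le n/3$ and $y\in\mathcal B_n^{3t}$. There is a real function $D$ on the permutations such that*

*(i) $\mathbb ED=1$ and $|D|\le n^{2m+1}$,*

*(ii) $\mathbb E[D\,1_P]\ge0$ for all cliques with $|P|\le t$,*

*(iii) $\mathbb E[D\,1_P]\ge\frac{m^2}{8t^2}\,y_P$ for all cliques with $1\le|P|\le2$.*

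*Proof.* Put $\lambda_j=(m)_j(n-t)_j/(t)_j$ for $j\le m$, and $\lambda_j=0$ for $j>m$. Let $\Lambda$ be the linear functional on power series in $u$ that maps $u^j$ to $\lambda_j$. Define

$$D(z)=\Lambda\Big(e^{-u}\sum_{Q\subseteq z,\ |Q|\le m}y_Q\,u^{|Q|}\Big).$$

Since $0\le y_Q\le1$, the coefficient of $u^j$ has absolute value at most $en^j$. Also $\lambda_j\le n^j$. Thus $|D|\le n^{2m+1}$.

Fix a clique $P$ with $|P|\le t$ and put $N=n-|P|$. Let $\mathcal L$ be the set of cliques that meet all $2|P|$ lines of $P$ and have no node outside these lines. For $L\in\mathcal L$, put $a=|L\cap P|$ and $b=|L|-|P|\ge0$. The nodes of $L\cap P$ meet two lines of $P$ each, and the other nodes of $L$ meet at least one. Hence $a+b\le|P|\le t$.

Repeated use of (2) gives, for $|Q|\le m$ and $k\le m$,

$$y_Q=\sum_{L\in\mathcal L}y_{Q\cup L},\qquad\sum_{|Q'|=k,\ Q'\cap L=\emptyset}y_{L\cup Q'}=\binom{N-b}{k}y_L.\tag{9}$$

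Let $z$ be uniform among the permutations containing $P$. A clique that can lie in $z$ is a union $Q_1\cup Q_2$, where $Q_1\subseteq P$ and $Q_2$ avoids the lines of $P$. It lies in $z$ with probability $1/(N)_{|Q_2|}$. Furthermore, $Q_1\cup L$ is a clique only if $Q_1\subseteq L$. So (9) yields

$$\mathbb E[D\mid P\subseteq z]=\sum_{L\in\mathcal L}y_L\,\Lambda\Big((1+u)^a\,e^{-u}\sum_{k\le m}\frac{(N-b)_k}{(N)_k}\frac{u^k}{k!}\Big).$$

The quotient $(N-b)_k/(N)_k$ is the probability that $k$ given points miss a random $b$-subset of an $N$-set. By inclusion–exclusion,

$$\sum_k(-1)^k\binom jk\frac{(N-b)_k}{(N)_k}=\frac{(b)_j}{(N)_j}.$$

Consequently,

$$\mathbb E[D\mid P\subseteq z]=\sum_{L\in\mathcal L}y_L\sum_{i=0}^a\binom ai\sum_{j=0}^b(-1)^j\binom bj\frac{\lambda_{i+j}}{(N)_j}.\tag{10}$$

The innermost sum vanishes for $i>m$. For $i\le m$ it equals

$$\lambda_i\sum_{j=0}^b(-1)^j\binom bj\frac{(m-i)_j}{(t-i)_j}\cdot\frac{(n-t-i)_j}{(N)_j}.$$

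Since $b\le t-i$ and $b\le N$, we can take a $(t-i)$-set and an $N$-set that both contain $b$ given points. Choose independently a random $(m-i)$-subset of the first and a random $(n-t-i)$-subset of the second. By inclusion–exclusion, the last sum over $j$ is the probability that none of the $b$ points lies in both subsets. Thus all innermost sums in (10) are nonnegative, which proves (ii).

The case $P=\emptyset$ gives $\mathbb ED=1$. For (iii), keep only the term with $L=P$ and $i=|P|$ in (10). It gives $\mathbb E[D1_P]\ge y_P\lambda_{|P|}/(n)_{|P|}$, and $\lambda_{|P|}/(n)_{|P|}\ge m^2/(8t^2)$ for $|P|\in\{1,2\}$. □

### 3.5 Proof of the Comparison Theorem

*Proof of Theorem 2.* Clearly $C\ge\operatorname{opt}(w)$, so we may assume $d<n$. Put

$$m=\lceil\log r/\log n\rceil+2,\qquad t=\lceil13m\log n\rceil .$$

Then $r\le n^{m-2}$ and $3t\le d<n$.

For each $\sigma$, fix leaves that certify the bound $C$ for $w^\sigma$. Call a leaf *deep* if it has more than $4m$ nodes. The fraction of permutations that contain a deep leaf of $\sigma$ is at most $r(e/n)^{4m}\le n^{-2m-2}$.

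For each clique $P$ and each $\pi\supseteq P$, fix a point of the relaxation of $\mathcal F_P$ that projects to the vertex $\pi$. If $P$ is a leaf of $\sigma$, Farkas' lemma expresses $C-w^\sigma(\pi)$, for all $\pi\supseteq P$, as a nonnegative combination of the constant $1$ and the at most $r$ slacks at that point. The multipliers depend only on $\sigma$ and $P$, and the slacks only on $\pi$ and $P$. We extend the multipliers by zero where $P$ is not a leaf of $\sigma$, and the slacks and the constant by zero where $P\not\subseteq\pi$. Summing over all $P$ with $|P|\le4m$ gives

$$C-w(\sigma^{-1}\pi)=\sum_{h=1}^Mf_h(\sigma)g_h(\pi)+E_0(\sigma,\pi).\tag{11}$$

Here $f_h,g_h\ge0$ and $M\le2n^{8m}(r+1)\le4n^{9m-2}$. The remainder satisfies $0\le E_0\le C$, and it vanishes unless $\pi$ contains a deep leaf of $\sigma$. Each product in (11) is everywhere at most $C$. It is therefore $C$ times a product of two functions with values in $[0,1]$.

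Take the expectation of (11) under $\mu_z$. Lemma 3 and Corollary 6 show that

$$C-\mathbb E_\xi\,w(z\xi)-E(z)\in\mathcal C_t\tag{12}$$

for a function $E\ge0$ whose average is at most

$$C\big(Mn^22^{-t}+n^{-2m-2}\big)\le2Cn^{-2m-2}.$$

For $1\le|P|\le2$, the probability of $P\subseteq z\xi$ depends only on the nodes of $z$ in the columns of $P$. So it is a nonnegative combination of the functions $1_{P'}(z)$, where $P'$ occupies the same columns as $P$. By Lemma 3(i), the coefficient of $1_P$ is at least $\delta^2/100$. Since $w\ge0$, it follows from (12) that

$$C-\frac{\delta^2}{100}\,w(z)-E(z)\in\mathcal C_t .$$

Let $y\in\mathcal B_n^d$, and let $D$ be the function of Lemma 7 for its restriction to $\mathcal B_n^{3t}$. Multiplying by $D$ and averaging over $z$ gives

$$\frac{\delta^2}{100}\cdot\frac{m^2}{8t^2}\sum_Pw_Py_P\le C+n^{2m+1}\cdot2Cn^{-2m-2}\le2C.$$

The theorem follows because $t\le14m\log n$ and $1/\delta=O(\log^2n)$. □

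Classes of valid inequalities for $\mathcal{QAP}_n$ are usually closed under relabeling. For these, the comparison holds for each instance separately.

**Corollary 8.** *Let $\mathcal Q\supseteq\mathcal{QAP}_n$ be a polyhedron that is invariant under permutations of the columns and is the projection of a system with $r\ge1$ inequalities. The system itself need not be symmetric. Then every (nonnegative) weight vector satisfies*

$$\operatorname{bd}_{\lceil120\log(rn)\rceil}(w)\le K\log^6n\cdot\sup_{y\in\mathcal Q}\sum_Pw_Py_P .$$

## 4 Sizes and Approximation Ratios

By Theorem 2, it suffices to find bad instances for the inductive construction. We do this first and then pass to arbitrary schemes.

### 4.1 Gaps of $\mathcal B_n^d$

We use a standard positivity criterion for independence polynomials (see Shearer, 1985; Scott and Sokal, 2005), and include its short proof.

**Lemma 9.** *Consider finitely many pieces $\gamma$ with real weights $x_\gamma$, each using between one and four resources. Suppose that, for each resource, the sum of $|x_\gamma|$ over the pieces using it is at most $1/16$. Then the sum of $\prod_{\gamma\in\Gamma}x_\gamma$, over all sets $\Gamma$ of pieces with pairwise disjoint resources, is positive.*

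*Proof.* Let $Z(R)$ be this sum for the pieces that use only resources from $R$, so that $Z(\emptyset)=1$. We show by induction on $|R|$ that $Z(R)\ge Z(R\setminus\varrho)/2>0$ for every $\varrho\in R$. Identifying a piece with its resources, we have

$$Z(R)=Z(R\setminus\varrho)+\sum_{\varrho\in\gamma\subseteq R}x_\gamma\,Z(R\setminus\gamma).$$

The induction hypothesis gives $0<Z(R\setminus\gamma)\le8Z(R\setminus\varrho)$, and the claim follows. □

Put $n'=\lfloor n/2\rfloor$ and regard $\mathcal G_{n'}$ as a subgraph of $\mathcal G_n$.

**Proposition 10.** *Let $W$ be a set of edges of $\mathcal G_{n'}$ such that every node has at most $\Delta\ge1$ neighbors along $W$ in each line. Let $w$ be the characteristic vector of $W$. Then, for every $d\ge2$,*

$$\operatorname{bd}_d(w)\ge\frac{|W|}{2^{13}\,n\,d\,\Delta}.$$

*Proof.* We may assume $d\le n$. Put $\eta=1/(64n)$ and $\vartheta=\eta/(128d\Delta)$. For a clique $P$ of $\mathcal G_{n'}$ define

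$$q_P=\sum_M\vartheta^{|M|}\eta^{|P|-2|M|},$$

where $M$ ranges over the sets of pairwise disjoint edges of $W$ inside $P$.

**Local distributions.** Let $\mathcal S$ be a set of at most $2d$ lines of $\mathcal G_{n'}$, and let $V$ be their union. We claim that there is a random clique $U_{\mathcal S}\subseteq V$ with $\Pr[P\subseteq U_{\mathcal S}]=q_P$ for all cliques $P\subseteq V$. By Möbius inversion and $q_\emptyset=1$, it suffices to show for each such $P$ that

$$\sum_{Q\subseteq V\setminus P,\ P\cup Q\text{ a clique}}(-1)^{|Q|}\,q_{P\cup Q}\ge0.\tag{13}$$

Expand $q_{P\cup Q}$ and fix the part $M_0$ of $M$ that lies inside $P$. Let $V'$ consist of the nodes of $V$ that share no line with $P$. After removing the factor $\vartheta^{|M_0|}\eta^{|P|-2|M_0|}$, we are left with a sum as in Lemma 9, with the following pieces.

| Piece | Weight | Resources |
|---|---|---|
| a node of $V'$ | $-\eta$ | its two lines |
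| an edge of $W$ inside $V'$ | $\vartheta$ | its four lines |
| an edge $\{v,v'\}\in W$ with $v\in P$ not covered by $M_0$ and $v'\in V'$ | $-\vartheta/\eta$ | the node $v$ and the two lines of $v'$ |

We have $|P|\le2d$, and each node has at most $2d\Delta$ neighbors along $W$ in $V$. So the total absolute weight at a line is at most

$$n\eta+2nd\Delta\vartheta+2d\Delta\vartheta/\eta\le3/64,$$

and at a node of $P$ it is at most $2d\Delta\vartheta/\eta=1/64$. Lemma 9 proves (13). The numbers $q_P$ determine the distribution of $U_{\mathcal S}$, so these distributions are consistent under restriction to fewer lines.

**Completion to permutations.** We use the usual embedding of partial permutations into permutations of twice the size. Given a clique $U$ of $\mathcal G_{n'}$, call the following nodes of $\mathcal G_n$ *present*:

- $(i,j)$ and $(n'+j,n'+i)$, if $(i,j)\in U$;
- $(i,n'+i)$, if $U$ misses row $i$;
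- $(n'+j,j)$, if $U$ misses column $j$;
- $(n,n)$, if $n$ is odd.

Associate row $i$ and column $n'+i$ of $\mathcal G_n$ with row $i$ of $\mathcal G_{n'}$. Associate column $j$ and row $n'+j$ with column $j$ of $\mathcal G_{n'}$. Every line of $\mathcal G_n$ contains exactly one present node, and this node is determined by the intersection of $U$ with the associated line. For odd $n$, the last row and column need no associated line.

For a set $P$ of at most $d$ nodes of $\mathcal G_n$, choose one line through each node, and let $\mathcal S$ consist of the associated lines. Let $y_P$ be the probability, under $U_{\mathcal S}$, that all nodes of $P$ are present. Two different choices involve at most $2d$ lines together, so by consistency $y_P$ is well defined. It vanishes if $P$ is not a clique.

The equations (2) follow by choosing the line $S$ for every $v\in S$. Hence $y\in\mathcal B_n^d$. Finally, $y_P=q_P\ge\vartheta=1/(2^{13}nd\Delta)$ for every edge $P\in W$. □

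### 4.2 Gaps of Arbitrary Relaxations

Let $\rho(n,r)$ be the infimum of all $\rho$ for which some scheme of size $r$ certifies the bound $\rho\cdot\operatorname{opt}(w)$ for every nonnegative weight vector $w$. Define $\rho_{\mathrm{KB}}(n,r)$ in the same way for weight vectors of Koopmans–Beckmann type.

**Theorem 11.** *There are absolute constants $c,c'>0$ such that, for all sufficiently large $n$ and $n^4\le r\le2^n$, the following hold.*

*(i)* $\displaystyle\quad\frac{c\,n}{\log r\,\log^7n}\le\rho(n,r)\le\frac{8\,n\log n}{\log r}.$

*(ii)* $\displaystyle\quad\frac{c\sqrt n}{\log r\,\log^7n}\le\rho_{\mathrm{KB}}(n,r)\le c'\sqrt n.$

*The lower bounds hold already for 0/1 weights. The upper bounds are attained without branching by relaxations $\mathcal B_n^t$, with $t=2$ in (ii).*

*Proof.* For the upper bound in (i), apply Proposition 1 with $t=\lfloor\log r/(2\log n)\rfloor\ge2$. The upper bound in (ii) is the result of Makarychev *et al.* (2014, Section 3) that the Adams–Johnson relaxation has integrality gap $O(\sqrt n)$ on nonnegative Koopmans–Beckmann instances.

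For the lower bounds we choose a random set $W$ of edges of $\mathcal G_{n'}$, with characteristic vector $w$.

- For (i), take every edge independently with probability $(\ln n)/n$.
- For (ii), take two independent random graphs on $\{1,\dots,n'\}$ with edge probability $\sqrt{(\ln n)/n}$. Let $\{(i,j),(k,l)\}\in W$ if $\{i,k\}$ is an edge of the first graph and $\{j,l\}$ is an edge of the second.

In both cases $|W|=(1+o(1))\,n^3\ln n/32$ with probability $1-o(1)$.

We use the Chernoff bound $\Pr[Z\ge x]\le2^{-x}$ for a binomial variable $Z$ and $x\ge6\,\mathbb EZ$. For a fixed permutation, $w(\pi)$ is in both cases binomial with mean at most $(n\ln n)/2$. A union bound over the $n!$ permutations gives $\operatorname{opt}(w)\le4n\ln n$ with probability $1-o(1)$.

With probability $1-o(1)$, the degree condition of Proposition 10 also holds. In case (i) we may take $\Delta=6\ln n$, by a union bound over the at most $2n^3$ pairs of a node and a line. In case (ii) we may take $\Delta=6\sqrt{n\ln n}$, which bounds the degrees of the two random graphs.

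Fix $W$ with all these properties. For every $d\ge2$, Proposition 10 gives

$$\frac{\operatorname{bd}_d(w)}{\operatorname{opt}(w)}=\Omega\Big(\frac{n}{d\log n}\Big)\quad\text{in case (i)},\qquad\frac{\operatorname{bd}_d(w)}{\operatorname{opt}(w)}=\Omega\Big(\frac{\sqrt n}{d\sqrt{\log n}}\Big)\quad\text{in case (ii)}.$$

Both classes of weight vectors are closed under relabeling. So Theorem 2 applies to a scheme with ratio $\rho$, with $C=\rho\cdot\operatorname{opt}(w)$ and $d=O(\log r)$. It bounds the quotients above by $K\rho\log^6n$, which proves the lower bounds. □

## 5 Conclusions

For maximization with nonnegative weights, the affine hull, the trivial facets, and the inductive construction account for the worst-case strength of all linear relaxations of $\mathcal{QAP}_n$. Replacing an arbitrary scheme of size $r\ge n$ by these three ingredients costs a factor $O(\log^6n)$ in the ratio and a factor $O(\log n)$ in the logarithm of the size.

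Because of the polylogarithmic loss, the results say nothing about improvements by a constant factor, which are often decisive in computations. They do not cover minimization, semidefinite relaxations, or systems of inequalities constructed from the objective function. Two questions remain open within the present setting: whether the loss in Theorem 2 can be made constant, and how $\rho_{\mathrm{KB}}(n,r)$ behaves when $\log r$ is a fixed power of $n$.

## References

Adams, W. P. and Johnson, T. A. (1994). Improved linear programming-based lower bounds for the quadratic assignment problem. *DIMACS Series in Discrete Mathematics and Theoretical Computer Science*, **16**, 43–75.

Aurora, P. and Tiwary, H. R. (2020). On the complexity of some facet-defining inequalities of the QAP-polytope. arXiv:2010.06401.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, **20**(2), 335–402.

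Braun, G., Fiorini, S., Pokutta, S., and Steurer, D. (2015). Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, **40**, 756–772.

Braverman, M. and Moitra, A. (2013). An information complexity approach to extended formulations. In *Proceedings of STOC 2013*, 161–170.

Chan, S. O., Lee, J. R., Raghavendra, P., and Steurer, D. (2016). Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, **63**(4), Article 34.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., and de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, **62**(2), Article 17.

Göös, M., Lovett, S., Meka, R., Watson, T., and Zuckerman, D. (2016). Rectangles are nonnegative juntas. *SIAM Journal on Computing*, **45**, 1835–1869.

Jünger, M. and Kaibel, V. (1997). The QAP-polytope and the star-transformation. Preprint, Institut für Informatik, Universität zu Köln.

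Jünger, M. and Kaibel, V. (2001). Box-inequalities for quadratic assignment polytopes. *Mathematical Programming*, **91**, 175–197.

Koopmans, T. C. and Beckmann, M. J. (1957). Assignment problems and the location of economic activities. *Econometrica*, **25**, 53–76.

Kothari, P. K. and Lin, A. D. (2026). Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

Kothari, P. K., Meka, R., and Raghavendra, P. (2017). Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proceedings of STOC 2017*, 590–603.

Lawler, E. L. (1963). The quadratic assignment problem. *Management Science*, **9**, 586–599.

Lee, J. R., Raghavendra, P., Steurer, D., and Tan, N. (2014). On the power of symmetric LP and SDP relaxations. In *Proceedings of CCC 2014*, 13–21.

Makarychev, K., Manokaran, R., and Sviridenko, M. (2014). Maximum quadratic assignment problem: Reduction from maximum label cover and LP-based approximation algorithm. *ACM Transactions on Algorithms*, **10**(4), Article 18. arXiv:1403.7721.

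Nagarajan, V. and Sviridenko, M. (2009). On the maximum quadratic assignment problem. *Mathematics of Operations Research*, **34**, 859–868.

Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics*, **118**, 1151–1261.

Shearer, J. B. (1985). On a problem of Spencer. *Combinatorica*, **5**, 241–245.

Sherali, H. D. and Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, **3**, 411–430.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, **43**, 441–466.
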